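# Alpha-Mixing Coefficients Between Real Random Variables: Polynomial-Time Computation for Analytic Densities and Conditional Hardness Beyond Them

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to compute, or to estimate from samples, the alpha-mixing coefficient between two real random variables. For finite-valued variables, computing this coefficient is known to be NP-hard. We show that on every fixed class of analytic densities on the unit square it can be computed to within $\epsilon$ in time polynomial in $1/\epsilon$. It can also be estimated from $n$ independent samples, in time polynomial in $n$, at the minimax rate $\sqrt{(\log n)/n}$. The algorithm approximates all joint distributions obtainable by quantizing a fixed number of scalar variables to a fixed number of levels. It therefore also approximately solves team decision and decentralized detection problems of this form with analytic data.

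Assuming the randomized exponential time hypothesis, analyticity cannot be relaxed. If derivatives of order $j$ may be as large as $j!\,w_j^j$, where $w_j$ increases to infinity however slowly, then no algorithm runs in time polynomial in $1/\epsilon$, and no polynomial-time estimator converges at a polynomial rate. Under the same hypothesis, the computation is intractable even for analytic densities when both variables are two-dimensional vectors.

## I. Introduction

One way to measure the dependence between random variables $X$ and $Y$ is to ask how far an event determined by $X$ can be from independence of an event determined by $Y$. The answer is the $\alpha$-mixing coefficient of Rosenblatt [1]. Evaluating it requires a search over two sets at once, and the best choice of each depends on the other.

Ahsen and Vidyasagar [2] showed that for finite-valued variables this search is NP-hard, whereas the $\beta$- and $\phi$-mixing coefficients have explicit formulas. For real variables they proposed to bin the samples and use the coefficient of the resulting table. High accuracy requires many bins, so for $\alpha$ this leads back to the hard problem. It is natural to ask for which distributions $\alpha$ can be found both accurately and quickly.

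We answer this question for classes of densities on the unit square defined by bounds on their derivatives. For a fixed class of analytic densities, we prove the following unconditionally.

1. The coefficient $\alpha(X,Y)$ can be computed to within $\epsilon$ in time polynomial in $1/\epsilon$. The same holds for the set of all joint distributions of quantized versions of the variables, for any fixed numbers of scalar variables and of levels.
2. There is a polynomial-time estimator of $\alpha(X,Y)$ with error $O(\sqrt{(\log n)/n})$, and no estimator has a better rate.

Assuming the randomized exponential time hypothesis (ETH), we prove converses.

1. If the derivative bounds exceed the analytic ones by a factor $w_j^j$ with $w_j\uparrow\infty$, there is neither a polynomial-time algorithm nor a polynomial-time estimator with a polynomial rate. This includes quasi-analytic classes.
2. For Gevrey densities of order $g$, the best running time is $2^{\Theta((\log 1/\epsilon)^g)}$.
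3. For two-dimensional $X$ and $Y$, even analytic densities admit no polynomial-time algorithm.

Up to a constant, $\alpha$ is a cut norm. Cut norms can be approximated within a constant factor by semidefinite programming [2], [3]. For bounded entries, additive error $\epsilon$ is attainable in time exponential in a power of $1/\epsilon$ [4], [5]. An analytic density is within $\epsilon$ of a polynomial of degree $r=O(\log 1/\epsilon)$, which suggests two faster methods. Searching a net in the range of the polynomial kernel takes time $\epsilon^{-O(r)}$. Solving directly for the endpoints of the optimal sets takes time $r^{O(r)}$. Neither is polynomial in $1/\epsilon$. The core of this paper is an algorithm with running time $2^{O(r)}$, together with a matching lower bound under ETH.

On the statistical side, Khaleghi and Lugosi [6] estimate the $\alpha$-mixing coefficients of a process consistently when they are summable. Estimators for $\beta$ are given in [7], [8], and one for the sum of the $\phi$-mixing coefficients in [9]. Gaps between statistical and computational efficiency that rest on NP-hardness are established for PAC learning in [10].

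The joint choice of quantizers also arises in decentralized control. Tsitsiklis and Athans [11] showed that discrete team decision and decentralized detection problems are NP-hard. Papadimitriou and Tsitsiklis [12] transferred such hardness to continuous team problems with Lipschitz costs, and theirs is the closest predecessor of our lower bound. Optimal detectors can be complicated even for two correlated Gaussian sensors [13]. The effect of analytic and Gevrey smoothness on the cost of maximizing or integrating a single function is studied in [14].

Several of our tools are borrowed. Perturbing by high powers to make a polynomial system finite is standard in real algebraic geometry [15]. Symmetric functions are used to simplify invariant systems in [17], and equations for switching angles in [18]. The use of sign vectors to prove hardness of matrix norms appears in [19]. The statistical lower bound uses the second-moment method of [22].

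## II. Definitions

Let $X,Y$ take values in $[0,1]$, with joint density $f$ and marginal densities $f_X,f_Y$. Their $\alpha$-mixing coefficient is

$$\alpha(X,Y)=\sup_{S,T}\,\bigl|\Pr\{X\in S,\,Y\in T\}-\Pr\{X\in S\}\Pr\{Y\in T\}\bigr|,$$

where $S,T$ are Borel sets. For a kernel $G$, put

$$\|G\|_{\infty,1}=\sup_{|u|,|v|\le1}\iint u(x)G(x,y)v(y)\,dx\,dy .$$

The kernel $f(x,y)-f_X(x)f_Y(y)$ integrates to zero in each variable. Substituting $u=2I_S-1$ and $v=2I_T-1$ gives, as in [2],

$$\alpha(X,Y)=\tfrac14\,\|f-f_Xf_Y\|_{\infty,1}. \tag{1}$$

The same formula holds for random vectors.

**Definition 1.** A *quantizer* of $d$ variables to $k$ levels is a family $u$ of measurable functions $u_{ia}:[0,1]\to[0,1]$, for $1\le i\le d$ and $1\le a\le k$, with $\sum_a u_{ia}=1$ for each $i$. It is an *interval quantizer* if every $u_{ia}$ is the indicator of a finite union of intervals with rational endpoints. Its *moments* are

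$$m_{iaj}=\int_0^1x^ju_{ia}(x)\,dx .$$

For a function $f$ on $[0,1]^d$, the *table* $T(f,u)$ has entries

$$T_{\mathbf a}(f,u)=\int f(x)\prod_{i=1}^du_{ia_i}(x_i)\,dx,\qquad \mathbf a\in\{1,\dots,k\}^d .$$

Here $u_{ia}(x)$ is the probability of reporting level $a$ when the $i$-th variable equals $x$. If $f$ is a density, $T(f,u)$ is the joint distribution of the reports. Each function $\Psi$ on probability tables defines a measure of dependence

$$M_\Psi(f)=\sup_u\Psi(T(f,u)).$$

Taking $d=k=2$ and $\Psi(\tau)=\tau_{11}-(\tau_{11}+\tau_{12})(\tau_{11}+\tau_{21})$ gives $\alpha$. Taking $\Psi$ to be mutual information gives the largest information that survives quantization to $k$ levels.

**Definition 2.** Let $L\ge2$, and let $w=(w_j)_{j\ge1}$ be nondecreasing with $w_1\ge1$. The class $\mathcal C_d(w,L)$ consists of the smooth functions on $[0,1]^d$ that are bounded by $L$, and whose partial derivatives of each order $j\ge1$ are bounded by $L\,j!\,w_j^j$. The probability densities in it form the class $\mathcal F_d(w,L)$.

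These are balls in Denjoy–Carleman spaces. A function is real analytic on the closed cube if and only if it lies in such a class with $w$ bounded. The choice $w_j=j^{g-1}$ gives a Gevrey class of order $g$. We take $g\ge1$ to be rational.

Running times refer to Turing machines. A function is presented by an oracle that returns its value at a rational point to any requested number of bits. The parameters $d,k,w,L$ are fixed, and constants, including the exponents of polynomial running times, may depend on them. Randomized algorithms must succeed with probability at least $2/3$.

**Hypothesis (ETH).** There is $c_0>0$ such that no randomized algorithm decides the satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{c_0m})$.

By the sparsification lemma [20], this is equivalent to the usual formulation in terms of the number of variables.

## III. Computation of Mixing Coefficients for Analytic Densities

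When $f$ is a polynomial, the entries of $T(f,u)$ are polynomials in finitely many moments of $u$. We first optimize such polynomials and then pass to analytic densities. Nothing in this section depends on ETH.

### A. Optimizing a Polynomial in the Moments

We use the following result; see [15, Chs. 12–13] and [16].

**Fact 1.** Let $Q$ be a polynomial of degree at most $D\ge2$ in $V$ variables, with integer coefficients of at most $B$ bits. If $Q$ has finitely many real zeros, all of them can be computed to within $2^{-b}$ in time $D^{O(V)}(B+b)^{O(1)}$.

The cited algorithms find a point in every connected component of the real zero set. Here the components are single points.

**Theorem 1.** *Fix $d$, $k$ and $D\ge2$. There is a deterministic algorithm for the following task. The input is an integer $b\ge1$ and a rational polynomial $J$, of bit length $B$ and degree at most $D$, in the moments $m_{iaj}$ with $0\le j\le r$, where $r\ge1$. The output is an interval quantizer $q$ with $O(r)$ intervals such that*

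$$J(q)\ge\sup_uJ(u)-2^{-b}.$$

*The running time is $2^{O(r)}(B+b)^{O(1)}$.*

The switching points of an optimal quantizer satisfy equations whose degree is of order $r$. The idea is to solve instead for polynomials that have these points as roots. Their coefficients satisfy equations of bounded degree.

**Proof:** *Step 1: a perturbed problem.* Put $E=D(r+1)$ and $\eta=2^{-b}/(2dk)$, and define

$$J_\eta(u)=J(u)+\eta\sum_{i,a}a\,m_{iaE}.$$

The quantizers form a convex, weak-* compact set on which $J_\eta$ is continuous. Let $u^*$ be a maximizer, with moments $m^*$. The added term lies in $[0,2^{-b-1}]$, so $J(u^*)\ge\sup J-2^{-b-1}$. Define

$$h_{ia}(x)=\eta a\,x^E+\sum_{j=0}^r\frac{\partial J}{\partial m_{iaj}}(m^*)\,x^j. \tag{2}$$

Differentiating $J_\eta$ along the segment from $u^*$ to any quantizer $u$ gives

$$\sum_{i,a}\int h_{ia}\,(u_{ia}-u^*_{ia})\,dx\le0 .$$

For $a\ne c$, the polynomial $h_{ia}-h_{ic}$ has degree exactly $E$, so ties occur at only finitely many points. Hence, for almost every $x$, the $i$-th component of $u^*$ reports the unique level $a$ that maximizes $h_{ia}(x)$.

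Let $Z_{iac}\subset(0,1)$ be the set of points at which this level changes from $a$ to $c$ as $x$ increases. These points are roots of $h_{ia}-h_{ic}$, so $\nu_{iac}=|Z_{iac}|\le E$. Let $e_i$ be the level just to the left of $1$. Call the collection of integers $\nu_{iac},e_i$ the *type* of $u^*$. There are $r^{O(1)}$ possible types.

*Step 2: equations of bounded degree.* Let $P_{iac}$ be the monic polynomial whose roots are the points of $Z_{iac}$, and let $S_{iac,l}$ be the sum of their $l$-th powers. Integrating over the intervals on which level $a$ is reported gives

$$m^*_{iaj}=\frac1{j+1}\Bigl(I_{\{a=e_i\}}+\sum_{c\ne a}\bigl(S_{iac,j+1}-S_{ica,j+1}\bigr)\Bigr). \tag{3}$$

Suppress the indices, write $P=x^\nu+p_1x^{\nu-1}+\dots+p_\nu$, and put $p_l=0$ for $l>\nu$. Newton's identities state that

$$S_l+p_1S_{l-1}+\dots+p_{l-1}S_1+l\,p_l=0,\qquad 1\le l\le r+1. \tag{4}$$

The roots of $P_{iac}$ are simple, so there is a polynomial $R_{iac}$ of degree $E-\nu_{iac}$ with

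$$P_{iac}R_{iac}=h_{ia}-h_{ic}. \tag{5}$$

Now fix any type. Regard the numbers $S_{iac,l}$, the moments, and the coefficients of $P_{iac}$, $R_{iac}$ and $h_{ia}$ as unknowns. Impose (2)–(5), reading polynomial identities coefficient by coefficient. This is a system of $O(r)$ equations of degree at most $D$ in $O(r)$ unknowns. For the type of $u^*$, one of its real solutions comes from $u^*$. We do not require the roots of $P_{iac}$ to be real or correctly ordered.

*Step 3: each system has finitely many solutions.* Given a solution, list the complex roots of all the $P_{iac}$, with multiplicity, as $\xi_1,\dots,\xi_K$. By (4), the unknowns $S_{iac,l}$ are the corresponding power sums. By (3), each moment is a polynomial of degree at most $r+1$ in $\xi_1,\dots,\xi_K$.

Evaluate (5) at a root $\xi_t$ of $P_{iac}$, use (2), and divide by $\eta(a-c)$. The result is

$$\xi_t^E=Q_t(\xi_1,\dots,\xi_K),\qquad t=1,\dots,K, \tag{6}$$

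where the polynomials $Q_t$ depend only on the input and the type, and

$$\deg Q_t\le(D-1)(r+1)+r=E-1 .$$

Each use of (6) to replace a factor $\xi_t^E$ lowers the total degree. Thus, modulo (6), every polynomial is a combination of the finitely many monomials whose exponents are all below $E$. The quotient algebra is finite-dimensional, so (6) has finitely many complex solutions. The roots determine $P$, $S$, the moments and $h$, and then (5) determines $R$.

*Step 4: the algorithm.* For each type, clear denominators and apply Fact 1 to the sum of the squares of the equations. The degree is at most $2D$ and there are $O(r)$ variables.

Let $\rho>0$ be a small rational number. For every real solution, approximate each $h_{ia}$ by a rational polynomial, with error at most $\eta\rho^E/2$ on $[0,1]$. Form the quantizer that reports the level with the largest approximating polynomial, and round its switching points to within $\rho$ by univariate root isolation. Every candidate obtained in this way is a valid interval quantizer. Evaluate $J$ exactly at each candidate and return the best.

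Consider the solution that comes from $u^*$. The leading coefficient of $h_{ia}-h_{ic}$ has absolute value at least $\eta$. So if $x$ is farther than $\rho$ from all its complex roots, then $|h_{ia}(x)-h_{ic}(x)|>\eta\rho^E$, and the approximation preserves the order of the two values. Each component of the corresponding candidate therefore agrees with that of $u^*$ outside a set of measure at most $3k^2E\rho$, and their moments differ by at most this amount.

Moments lie in $[0,1]$, where $J$ has Lipschitz constant $2^{O(B)}$. Hence a choice with $\log(1/\rho)=O(B+b+\log r)$ makes the loss in $J$ at most $2^{-b-1}$. The required precision is polynomial in $r$, $B$ and $b$, which gives the stated running time. ∎

### B. From Polynomials to Analytic Densities

Let $\Pi_r$ be the orthogonal projection in $L_2([0,1]^d)$ onto the polynomials of degree at most $r$ in each variable.

**Lemma 1.** *If $f\in\mathcal C_d(w,L)$, $j\ge1$ and $r\ge2j$, then $\|f-\Pi_rf\|_2\le dL\,(2jw_j/r)^j$.*

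**Proof:** By Jackson's theorem [21, Ch. 4], a function on $[0,1]$ whose $j$-th derivative is bounded by $M$ is uniformly within

$$\frac{(\pi/4)^jM}{(r+1)r\cdots(r-j+2)}\le(2/r)^jM$$

of a polynomial of degree at most $r$. Apply this in each variable with $M=L(jw_j)^j$. Since $\Pi_r$ is the product of the $d$ one-variable projections, the errors add. ∎

For a tuple $\mathbf f=(f_1,\dots,f_s)$, let $T(\mathbf f,u)$ be the array of all $s$ tables, and let $\mathcal T(\mathbf f)$ be the set of these arrays over all quantizers. The number $s$ is fixed, and distances between arrays are Euclidean.

**Lemma 2.** *Suppose that $\|f_l\|_1\le L$ for each $l$. Let $\mathbf p$ be a tuple of rational polynomials of degree at most $r$ in each variable, of bit length $B$, and put*

$$\delta=\sup_u\|T(\mathbf f,u)-T(\mathbf p,u)\| .$$

*From $\mathbf p$ and $\epsilon$ one can compute, in time $2^{O(r)}(B/\epsilon)^{O(1)}$, a list of interval quantizers $q$ whose arrays $T(\mathbf p,q)$ form a set within Hausdorff distance $\delta+3\epsilon$ of $\mathcal T(\mathbf f)$.*

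**Proof:** Take a rational $\epsilon$-net of $[-L,L]^{sk^d}$ with $\epsilon^{-O(1)}$ points. For each point $\tau$, the function $-\|T(\mathbf p,u)-\tau\|^2$ is a polynomial of degree at most $2d$ in the moments. Use Theorem 1 to find a quantizer $q_\tau$ that maximizes it to within $\epsilon^2$.

Each $T(\mathbf p,q_\tau)$ is within $\delta$ of $\mathcal T(\mathbf f)$. Conversely, given $u$, choose $\tau$ within $\epsilon$ of $T(\mathbf f,u)$. Then

$$\|T(\mathbf p,q_\tau)-\tau\|\le\|T(\mathbf p,u)-\tau\|+\epsilon\le\delta+2\epsilon ,$$

so $T(\mathbf p,q_\tau)$ is within $\delta+3\epsilon$ of $T(\mathbf f,u)$. ∎

**Theorem 2.** *Fix $d,k,s,L$, and suppose that $w_j=O(j^{g-1})$. Given $f_1,\dots,f_s\in\mathcal C_d(w,L)$ and $\epsilon\in(0,1/2)$, one can compute in time $2^{O((\log1/\epsilon)^g)}$ a list of interval quantizers whose arrays $T(\mathbf f,q)$ are $\epsilon$-dense in $\mathcal T(\mathbf f)$, together with these arrays to within $\epsilon$. If $w$ is bounded, the time is polynomial in $1/\epsilon$.*

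**Proof:** Let $j=\lceil\log_2(1/\epsilon)\rceil$, and choose $r=O(j^g)$ with $r\ge4jw_j$. Lemma 1 gives $\|f_l-\Pi_rf_l\|_2\le dL\epsilon$.

Each $f_l$ is Lipschitz, and the Legendre polynomials of degree at most $r$ and their derivatives are bounded by $r^{O(1)}$. Riemann sums with $(r/\epsilon)^{O(1)}$ points therefore give a rational polynomial $p_l$ with $\|p_l-\Pi_rf_l\|_2\le\epsilon$.

Every entry of $T(f_l-p_l,u)$ is bounded by $\|f_l-p_l\|_1=O(\epsilon)$. Apply Lemma 2 and rescale $\epsilon$ by a constant. ∎

**Corollary 1.** *Fix $d,k,L$ and a bounded $w$. Each of the following can be computed to within $\epsilon$, together with an $\epsilon$-optimal interval quantizer, in time polynomial in $1/\epsilon$.*

1. *The coefficient $\alpha(X,Y)$, for $f\in\mathcal F_2(w,L)$.*
2. *The measure $M_\Psi(f)$, for $f\in\mathcal F_d(w,L)$ and any fixed Hölder continuous $\Psi$ that can be evaluated in polynomial time.*
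3. *The least expected cost of a team of $d$ agents, where agent $i$ observes $X_i$ and selects one of $k$ actions. Here the observations have density $f$, the joint action $\mathbf a$ costs $c_{\mathbf a}(x)$, and each $c_{\mathbf a}f$ lies in $\mathcal C_d(w,L)$.*
4. *The least error probability for deciding between $f_0,f_1\in\mathcal F_d(w,L)$, with given priors $\pi_0,\pi_1$, when each of $d$ sensors observes one coordinate and sends one of $k$ messages.*

*Items 1, 2 and 4 also hold for Gaussian mixtures on $\mathbb R^d$ whose means lie in a fixed bounded set and whose covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$.*

**Proof:** The objectives in items 3 and 4 are

$$\sum_{\mathbf a}T_{\mathbf a}(c_{\mathbf a}f,u)\qquad\text{and}\qquad\sum_{\mathbf a}\min\{\pi_0T_{\mathbf a}(f_0,u),\,\pi_1T_{\mathbf a}(f_1,u)\}.$$

Thus all four objectives are Hölder functions of the tables. It suffices to search the list of Theorem 2, with $\epsilon$ replaced by a constant multiple of a fixed power of $\epsilon$. Before evaluating $\Psi$, we project each computed table onto the probability simplex.

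For a Gaussian mixture, the mass outside $[-R,R]^d$ is at most $\epsilon$ for some $R=O(\sqrt{\log1/\epsilon})$. Rescale this cube to $[0,1]^d$. The rescaled density is entire, and is bounded by $e^{O(R^2)}=\epsilon^{-O(1)}$ on the complex polydisc of radius $1$ about the center of the cube. By Cauchy's estimates, it is within $\epsilon$ of a Taylor polynomial of degree $r=O(\log1/\epsilon)$ on the cube. Its Lipschitz constant is $R^{O(1)}$, so its projection can be computed as in Theorem 2, and Lemma 2 applies. ∎

## IV. Hardness of Computation Beyond Analytic Densities

The usual way to embed a discrete problem in a continuous one assigns a separate compactly supported bump to each discrete variable. Quasi-analytic classes contain no such bumps. We instead encode each variable as a small displacement of a switching point. The switching points are placed at triple zeros of a trigonometric polynomial, which makes the cost of a displacement quartic.

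A trigonometric polynomial has degree at most $r$ if, in each variable, it involves only the functions $e^{2\pi\mathrm ijx}$ with $|j|\le r$.

**Theorem 3.** *From a 3-CNF formula with a sufficiently large number $m$ of clauses, one can construct in polynomial time an integer $N\in[2m,5m+2]$ and a trigonometric polynomial $G$ on $[0,1]^2$ with the following properties. The degree of $G$ is at most $3N/2$, $|G|\le2$, and $G$ integrates to zero in each variable. Satisfiability can be decided in polynomial time from any approximation of $\|G\|_{\infty,1}$ to within $N^{-40}$.*

**Theorem 4.** *Assume ETH, and consider randomized algorithms that compute $\alpha(X,Y)$ to within $\epsilon$.*

1. *If $w$ is unbounded, no such algorithm runs in time polynomial in $1/\epsilon$ on $\mathcal F_2(w,L)$.*
2. *If $w_j=j^{g-1}$, none runs in time $2^{o((\log1/\epsilon)^g)}$ on $\mathcal F_2(w,L)$.*
3. *If $X$ and $Y$ each take values in $[0,1]^2$, none runs in time polynomial in $1/\epsilon$ on $\mathcal F_4(w,L)$, even when $w_j=1$ for all $j$.*

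**Proof of Theorem 3:** *Step 1: a matrix problem.* Represent truth values by $\pm1$ and introduce a reference variable $z_0$. For each clause, with literals $t_1,t_2,t_3$, introduce two new variables $y,y'$ and the equation

$$t_1+t_2+t_3+y+y'-z_0=0 .$$

When $z_0=1$, this has a solution $y,y'\in\{\pm1\}$ exactly when some literal is true. The equations are homogeneous, so there is no loss in taking $z_0=1$. Add an unused variable if necessary to make the number $N$ of variables even. We obtain an integer matrix $A$ such that the formula is satisfiable if and only if $Az=0$ for some $z\in\{\pm1\}^N$.

Let $\Lambda=\sum_{i,j}A_{ij}^2\le12m\le6N$, and put

$$B=I-A^tA/\Lambda,\qquad\gamma=\frac1{4\Lambda N}\ge\frac1{24N^2}.$$

Then $0\preceq B\preceq I$. If the formula is satisfiable, $Bz=z$ for some sign vector $z$. If it is not, we claim that

$$s^tBs'\le(1-\gamma)\sqrt N\,\|s\|_4\|s'\|_4\qquad\text{for all }s,s'\in\mathbb R^N. \tag{7}$$

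By the Cauchy–Schwarz inequality it suffices to take $s=s'$, normalized so that $\sum_is_i^4=N$. Let $z$ be a nearest sign vector to $s$. Then

$$\|s-z\|_2^2\le\sum_i(s_i^2-1)^2=2\bigl(N-\|s\|_2^2\bigr).$$

Also $1\le\|Az\|_2^2\le2\|As\|_2^2+2\Lambda\|s-z\|_2^2$. Together these give

$$s^tBs\le N-\tfrac12\|s-z\|_2^2-\|As\|_2^2/\Lambda\le N-\frac1{4\Lambda},$$

which is (7).

*Step 2: the kernel.* Identify $[0,1]$ with a circle, and let $x_i=i/N$ for $1\le i\le N$. Define

$$F(x)=\sin^3(\pi Nx),\qquad\sigma=\operatorname{sgn}F,\qquad\kappa=\int|F|=\frac4{3\pi},$$

$$\psi_i(x)=\left(\frac{\sin\pi N(x-x_i)}{N\sin\pi(x-x_i)}\right)^2-\frac2N\sin^2(\pi Nx).$$

The first term of $\psi_i$ is a Fejér kernel with integral $1/N$. Thus $\psi_i$ has degree at most $N$ and integral zero, $|\psi_i|\le1$, and $\psi_i(x_j)=I_{\{i=j\}}$. About the point $x_i$, the function $\psi_i$ is even and $\sigma$ is odd, so $\int\sigma\psi_i=0$. Bernstein's inequality gives $|\psi_i'|\le2\pi N$.

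With $\delta=N^{-17}$, put

$$G(x,y)=F(x)F(y)+\delta\sum_{i,j}B_{ij}\psi_i(x)\psi_j(y).$$

The second term is bounded by $\delta N$. Hence $G$ has the stated degree, bound and integrals.

Any functions $u,v$ bounded by $1$ can be written almost everywhere as $u=\sigma(1-2\chi)$ and $v=\sigma(1-2\chi')$, with $0\le\chi,\chi'\le1$. Put

$$\ell=\int\chi|F|,\qquad s_i=\int\chi\sigma\psi_i,$$

and define $\ell',s'$ from $\chi'$ in the same way. Then

$$\iint uGv=(\kappa-2\ell)(\kappa-2\ell')+4\delta\,s^tBs'. \tag{8}$$

*Step 3: the cost of a displacement.* Let $\lambda=(\pi N)^3/4$. We show that

$$\|s\|_4\le(\ell/\lambda)^{1/4}\bigl(1+14N\ell^{1/4}\bigr). \tag{9}$$

Let $C_i$ be the arc of length $1/N$ centered at $x_i$, and put $h_i=\int_{C_i}\chi\sigma$. Let $\rho(x)$ be the distance from $x$ to the nearest grid point. Since $|F|\ge(2N\rho)^3$, splitting the integral at $\rho=t$ gives

$$\int\chi\rho\le Nt^2+\frac{\ell}{8N^3t^2}\qquad\text{for every }t>0 .$$

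Minimizing over $t$ yields $\int\chi\rho\le\sqrt\ell/N$. Since $|\psi_i-I_{C_i}|\le2\pi N\rho$, we get

$$|s_i-h_i|\le2\pi\sqrt\ell. \tag{10}$$

The function $\sigma$ has opposite signs on the two halves of $C_i$. So $\chi$ has integral at least $|h_i|$ over one half, and $|h_i|\le1/(2N)$. On that half, $|F|$ increases with the distance from $x_i$. Therefore

$$\int_{C_i}\chi|F|\ge\int_0^{|h_i|}\sin^3(\pi Nx)\,dx .$$

The right side is at least $2N^3h_i^4$. Inserting a factor $\cos(\pi Nx)$ shows that it is also at least $\lambda\tilde h_i^4$, where $\tilde h_i=\sin(\pi Nh_i)/(\pi N)$. Hence $\|\tilde h\|_4\le(\ell/\lambda)^{1/4}$, and

$$|h_i-\tilde h_i|\le(\pi N)^2|h_i|^3/6\le Nh_i^2\le\sqrt\ell .$$

With (10), this gives $\|s-\tilde h\|_4\le8N^{1/4}\sqrt\ell$. Since $8(N\lambda)^{1/4}\le14N$, (9) follows.

*Step 4: the two cases.* Put

$$\Delta=\frac{N\delta^2}{\kappa\lambda}=\frac3{\pi^2}N^{-36}.$$

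Suppose the formula is satisfiable, and let $z$ be a sign vector with $Bz=z$. Put $h=\sqrt{\delta/(2\kappa\lambda)}$. At each $x_i$, take the adjacent interval of length $h$ on which $\sigma=z_i$, and let $\chi=\chi'$ be the indicator of the union of these intervals. Then $\ell\le N\lambda h^4$. By (10), $s=hz+e$ with $\|e\|_\infty=O(N^2h^2)$. Consequently

$$s^tBs\ge Nh^2+2h\,z^te\ge Nh^2\bigl(1-O(N^{-3})\bigr).$$

Since $4\kappa N\lambda h^4=\Delta$ and $4\delta Nh^2=2\Delta$, equation (8) gives

$$\|G\|_{\infty,1}\ge\kappa^2+\Delta\bigl(1-O(N^{-3})\bigr). \tag{11}$$

Suppose now that the formula is not satisfiable. To bound the norm from above, it suffices to consider $u,v$ with $\iint uGv\ge\kappa^2$. By changing both signs we may assume that $\kappa-2\ell\ge0$. The last term in (8) is at most $\delta N$, so the product in (8) is at least $\kappa^2-\delta N$. Both factors are at most $\kappa$, and it follows that $\ell,\ell'\le2\delta N$. In particular, the last factor in (9) is $1+O(N^{-3})$.

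Put $t=(\ell\ell')^{1/4}$. Then $\ell+\ell'\ge2t^2$ and $\ell\ell'\le2\delta Nt^2$. Combining (7), (8) and (9),

$$\iint uGv\le\kappa^2-4\kappa t^2\bigl(1-O(N^{-3})\bigr)+4\delta(1-\gamma)\sqrt{N/\lambda}\;t\,\bigl(1+O(N^{-3})\bigr).$$

Maximizing this quadratic in $t$ gives

$$\|G\|_{\infty,1}\le\kappa^2+\Delta(1-\gamma)^2\bigl(1+O(N^{-3})\bigr). \tag{12}$$

For large $N$, the bounds (11) and (12) lie on opposite sides of $\kappa^2+\Delta(1-\gamma)$, each at distance at least $\Delta\gamma/2$. This distance is at least a constant times $N^{-38}$, so accuracy $N^{-40}$ separates the two cases. ∎

**Proof of Theorem 4:** For $0<\theta\le1/4$, the function $f=1+\theta G$ is a density with uniform marginals. By (1), its coefficient is $\theta\|G\|_{\infty,1}/4$. Computing it to within $\epsilon=\theta N^{-40}/4$ therefore decides satisfiability. Oracle queries to $f$ can be answered in polynomial time.

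By Bernstein's inequality, the derivatives of $f$ of order $j\ge1$ are bounded by $2\theta(3\pi N)^j$. Hence $f\in\mathcal F_2(w,L)$ provided that

$$\theta\,\sup_{j\ge1}\frac{(3\pi N)^j}{j!\,w_j^j}\le1. \tag{13}$$

*Item 1.* Fix $W$. All but finitely many $w_j$ exceed $W$, so the supremum in (13) is at most the larger of $e^{3\pi N/W}$ and a polynomial in $N$. As $W$ is arbitrary, the supremum is $2^{o(N)}$. Thus, for every rational $c>0$, the choice $\theta=2^{-\lceil cN\rceil}$ satisfies (13) for large $N$. An algorithm polynomial in $1/\epsilon$ would then decide satisfiability in time $2^{O(cm)}$, with an implied constant independent of $c$. For small $c$ this contradicts ETH.

*Item 2.* Here $j!\,w_j^j\ge(j!)^g$, and $x^j/(j!)^g\le\exp(gx^{1/g})$ for $x>0$. So (13) holds for some $\theta$ with $\log(1/\theta)=O(N^{1/g})$. Then $(\log1/\epsilon)^g=O(m)$, and the supposed algorithm would decide satisfiability in time $2^{o(m)}$.

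*Item 3.* In this case bumps suffice. The maximum of $z^tBz'$ over sign vectors is $N$ if the formula is satisfiable, and at most $N-1/\Lambda$ otherwise.

Divide $[0,1]^2$ into $M^2$ equal squares, where $M=\lceil\sqrt N\rceil$. Fix a nonzero, compactly supported, piecewise polynomial bump with integral zero and $30$ continuous derivatives. Place scaled copies $\varphi_1,\dots,\varphi_N$ of it in distinct squares, normalized to have $L_1$ norm one. As $u$ ranges over the functions bounded by $1$, the vector $(\int u\varphi_i)_i$ ranges over $[-1,1]^N$. So the kernel $\sum_{i,j}B_{ij}\varphi_i(x)\varphi_j(y)$ has norm exactly $\max z^tBz'$.

Replace each $\varphi_i$ by its Fourier partial sum of degree $R=\lceil M^{3/2}\rceil$. By Parseval's identity, the $L_2$ error is $O(M(M/R)^{30})=O(M^{-14})$. The norm of the kernel therefore changes by $O(N^2M^{-14})=o(1/\Lambda)$.

The new kernel $H$ has degree $R$, is bounded by $N^{O(1)}$, and integrates to zero in $x$ and in $y$. Since $(2\pi R)^j/j!\le e^{2\pi R}$, the density $1+\theta H$ lies in $\mathcal F_4(w,L)$ for some $\theta=2^{-O(R)}$. An algorithm polynomial in $1/\epsilon$ would thus decide satisfiability in time $2^{O(m^{3/4})}$. ∎

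## V. Estimators That Run in Polynomial Time

We now suppose that $f$ is unknown and that $n$ independent samples of $(X,Y)$ are available. An estimator is *polynomial-time* if it is computed from the binary digits of the samples in time polynomial in $n$. Its *risk* is the supremum of $\mathbb E|\hat\alpha-\alpha|$ over $\mathcal F_2(w,L)$.

**Theorem 5.** *Suppose $w$ is bounded. There is a polynomial-time estimator of $\alpha$ with risk $O(\sqrt{(\log n)/n})$. The same holds for $M_\Psi$, for every fixed Lipschitz $\Psi$ on $k\times k$ tables that can be evaluated in polynomial time. Conversely, there is $c>0$ such that every estimator of $\alpha$ has risk at least $c\sqrt{(\log n)/n}$ for all large $n$.*

**Theorem 6.** *Suppose $w$ is unbounded. For every $c<1/2$, some estimator of $\alpha$ has risk $O(n^{-c})$. Assuming ETH, no polynomial-time estimator has risk $O(n^{-c})$ for any $c>0$.*

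**Proof of Theorem 5:** Estimate each coefficient of $\Pi_rf$ in the product Legendre basis by its sample average, and call the resulting polynomial $\hat f$. Let $\|\cdot\|_{\rm op}$ denote the norm of a kernel as an operator on $L_2[0,1]$.

If $p,p'$ are polynomials of degree at most $r$ and unit $L_2$ norm, both are bounded by $r+1$, and $p(X)p'(Y)$ has second moment at most $L$. The unit sphere of these polynomials has a $1/4$-net with at most $9^{r+1}$ points. Bernstein's tail bound and a union bound over pairs of net points give

$$\Pr\bigl\{\|\hat f-\Pi_rf\|_{\rm op}>2t\bigr\}\le2\cdot81^{r+1}\exp\Bigl(-\frac{nt^2}{2L+2(r+1)^2t}\Bigr).$$

Integrating this bound,

$$\mathbb E\|\hat f-f\|_{\rm op}\le\|f-\Pi_rf\|_2+O\bigl(\sqrt{r/n}+r^3/n\bigr). \tag{14}$$

By Lemma 1, the first term is at most $1/n$ for some $r=O(\log n)$. Rounding the samples to $O(\log n)$ digits makes $\hat f$ a rational polynomial and changes it by at most $1/n$.

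Every entry of $T(\hat f-f,u)$ is bounded by $\|\hat f-f\|_{\rm op}$. Lemma 2 with $\epsilon=1/n$ therefore produces, in time $2^{O(r)}n^{O(1)}=n^{O(1)}$, a set of tables whose expected Hausdorff distance from $\mathcal T(f)$ is $O(\sqrt{(\log n)/n})$. Project these tables onto the simplex and return the largest value of $\Psi$. This proves the upper bounds.

For the lower bound, put $K=\lfloor(\ln n)/30\rfloor$ and $\theta=\sqrt{K/(2n)}$. For $z,z'\in\{\pm1\}^K$, define

$$\varphi_z(x)=\sqrt{2/K}\sum_{j=1}^Kz_j\cos(2\pi jx),\qquad f_{z,z'}(x,y)=1+\theta\varphi_z(x)\varphi_{z'}(y).$$

The derivatives of $f_{z,z'}-1$ of order $j\ge0$ are bounded by $2K\theta e^{2\pi K}j!$, and $2K\theta e^{2\pi K}\to0$. So these functions lie in $\mathcal F_2(w,L)$ for large $n$.

Choose $z,z'$ uniformly at random. Compare the resulting mixture law of the sample with its law under $f=1$. If $S,S'$ are independent sums of $K$ random signs, the chi-square divergence satisfies

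$$1+\chi^2=\mathbb E\bigl(1+\theta^2SS'/K^2\bigr)^n\le\mathbb E\,e^{SS'/(2K)}\le\mathbb E\,e^{S^2/(8K)}\le\sqrt{4/3}.$$

The total variation distance between the two laws is therefore below $1/5$.

We have $\|\varphi_z\|_2=1$ and $\mathbb E\|\varphi_z\|_4^4\le12$. Hölder's inequality gives $\|\varphi_z\|_1\ge\|\varphi_z\|_4^{-2}$. By Markov's inequality, with probability at least $9/10$,

$$\alpha=\tfrac14\theta\,\|\varphi_z\|_1\|\varphi_{z'}\|_1\ge\theta/960 .$$

Under $f=1$ we have $\alpha=0$. If an estimator had risk at most $\theta/20000$, the event $\{\hat\alpha\ge\theta/1920\}$ would have probability below $0.1$ under $f=1$ and above $0.8$ under the mixture. This contradicts the bound on total variation. ∎

**Proof of Theorem 6:** Fix $j\ge3$ and use the preceding estimator with $r=\lceil n^{1/(2j)}\rceil$. By Lemma 1 and (14), its risk is $O(n^{-1/2+1/(4j)})$. As $j$ is arbitrary, the first assertion follows.

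Suppose that a polynomial-time estimator has risk $O(n^{-c})$. With $n=O(\epsilon^{-1/c})$ samples, its error is at most $\epsilon$ with probability at least $0.9$.

These samples can be simulated from an oracle for $f$. Approximate $f$ by a step density on a dyadic grid of mesh $n^{-2}$, select cells by rejection sampling, and supply further digits at random when they are requested. Since $f$ is bounded and Lipschitz, this takes polynomial time and has total variation error below $0.01$ for large $n$. We obtain an algorithm excluded by item 1 of Theorem 4. ∎

The estimator also extends to percentile data and to a single sample path, two settings raised in [2].

**Corollary 2.** *Suppose $w$ is bounded. In each of the following cases there is a polynomial-time estimator with expected error $(\log n)^{O(1)}/\sqrt n$.*

1. *The target is $\alpha(X,Y)$, where $X,Y$ have arbitrary continuous distributions on $\mathbb R$ and a copula density in $\mathcal F_2(w,L)$. The data are the ranks of $n$ independent samples.*
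2. *The target is the $\alpha$-mixing coefficient, at a fixed lag $t$, of a stationary Markov chain on $[0,1]$. Its transition density lies in $\mathcal C_2(w,L)$ and exceeds a fixed positive constant. The data are one path of length $n$.*

**Proof:** In both cases we use the estimator of Theorem 5 with $r=O(\log n)$. It suffices to estimate each Legendre coefficient with expected error $r^{O(1)}/\sqrt n$.

In the first case, $\alpha$ is unchanged when each variable is replaced by its distribution function evaluated at that variable. The normalized ranks differ from the transformed samples by at most the uniform error of the empirical distribution functions, whose expectation is $O(n^{-1/2})$. The basis functions have Lipschitz constants $r^{O(1)}$, which gives the required bound.

In the second case, the target equals $\alpha(X_0,X_t)$ by the Markov property [23]. The pair $(X_0,X_t)$ has density $\pi(x)p_t(x,y)$, where $\pi$ is the stationary density and $p_t$ is the $t$-step transition density. Differentiation under the integral sign and Leibniz's rule place this density in a fixed class with bounded $w$. Average the basis functions over the pairs $(X_i,X_{i+t})$. The lower bound on the transition density makes covariances decay geometrically beyond lag $t$, so each average has variance $r^{O(1)}/n$. ∎

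## VI. Concluding Remarks

For the classes $\mathcal F_2(w,L)$, and assuming ETH, three conditions are equivalent: the sequence $w$ is bounded; $\alpha$ can be computed in time polynomial in $1/\epsilon$; and $\alpha$ can be estimated at a polynomial rate in polynomial time. The first condition implies the other two without any hypothesis, and in that case efficient computation costs nothing in the order of the statistical error.

Several questions remain open. The exponent in our running time depends on the class and comes from general algorithms of real algebraic geometry, so we do not claim that the method is practical as it stands. A solver designed for the system (2)–(5) might be much faster. The lower bounds are proved for $\alpha$ only, and it would be useful to know which other measures $M_\Psi$ have the same threshold. Finally, Theorems 2 and 4 do not settle the analytic case in which one variable is scalar and the other is a vector.
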